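# LOCAL OPTIMALITY, STABILITY AND REGULARITY OF SINGULAR CONTROLS IN SEMILINEAR ELLIPTIC TRACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for semilinear elliptic equations in dimensions two and three, with distributed control and observation, box constraints on the control, and no Tikhonov term. We prove that a control which cannot be improved by changing it on a set of small measure is a strong local solution. Hence $L^p$-weak ($p<\infty$) and strong local solutions coincide, which answers a question of Casas and Tröltzsch. No second order condition and no bang-bang structure are assumed. The equivalence fails for $p=\infty$. With a sparsity term, it holds under a strict inequality of Kelley type and can fail under the non-strict one. Pointwise state constraints are allowed if the data are bounded and satisfy a sign condition and a mild flatness condition. For problems without sparsity term and state constraints, we also prove strong stability of the controls under perturbations of the target that are small in a second order norm and, for regular nondegenerate targets, continuity of the controls outside a closed null set.

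*2020 Mathematics Subject Classification.* Primary: 49K20, 35J61; Secondary: 49K40, 49N60.

*Key words and phrases.* Optimal control, strong local solutions, singular controls, state constraints, sparse controls.

## 1. Introduction

We consider the optimal control problem

$$\text{(P)}\qquad \min_{u\in\mathcal U_{ad}}J(u)=\frac12\int_\Omega (y_u-y_d)^2\,dx+\kappa\int_\Omega|u|\,dx,$$

where $y_d\in L^2(\Omega)$, $\kappa\ge0$, and

$$\mathcal U_{ad}=\{u\in L^\infty(\Omega):\ \alpha\le u\le\beta\ \text{ a.e.},\ \ |y_u|\le\gamma\ \text{ in }\bar\Omega\}$$

with $-\infty<\alpha<0<\beta<\infty$ and $0<\gamma\le\infty$. The state $y_u$ solves

$$Ay+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with coefficients in $L^\infty(\Omega)$, and need not be symmetric. The Carathéodory function $a$ is of class $C^2$ in $y$, with $a(\cdot,0)\in L^2(\Omega)$ and $a_y\ge0$. For $y$ in bounded sets, $a_y$ and $a_{yy}$ are bounded and $a_{yy}$ is uniformly continuous in $y$, uniformly with respect to $x$.

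If $\gamma<\infty$, and only then, we make two further assumptions throughout. The first is

$$y_d,\ a(\cdot,0)\in L^\infty(\Omega),\qquad \alpha<a(x,\gamma)\ \text{ and }\ a(x,-\gamma)<\beta\ \text{ a.e.}\tag{1.2}$$

The second is that each function $f=y_d-t+p\,a_y(\cdot,t)$, with $t=\pm\gamma$ and $p=\pm\kappa$, satisfies

$$\|f\|_{L^\infty(B_r(x_0))}=o(r^2)\ \text{ as }r\to0\qquad\text{for a.a. }x_0\in\{f=0\}.\tag{1.3}$$

The inequalities in (1.2) hold if $a(\cdot,0)=0$. Condition (1.3) holds if $f\ne0$ a.e., and also if $f$ is of class $C^2$ on an open set of full measure.

A control $\bar u\in\mathcal U_{ad}$ with state $\bar y$ is a *strong*, an *$L^p$-weak*, or a *needle* local solution if, for some $\varepsilon>0$, we have $J(\bar u)\le J(u)$ for all $u\in\mathcal U_{ad}$ with, respectively,

$$\|y_u-\bar y\|_\infty\le\varepsilon,\qquad \|u-\bar u\|_p\le\varepsilon,\qquad |\{u\ne\bar u\}|\le\varepsilon .$$

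It is *strict* if equality holds only for $u=\bar u$. For $p<\infty$, strong local solutions are $L^p$-weak ones, and these are both needle and $L^\infty$-weak local solutions.

Strong local solutions were introduced into the control of partial differential equations in [2]. If $J$ contains a Tikhonov term $\frac\nu2\|u\|_2^2$ with $\nu>0$, Casas and Tröltzsch [9, Theorem 4.2 and Remark 4.3] showed that they coincide with the $L^2$-weak ones. For $\nu=0$ they left two implications undecided and suggested that they might be false: from $L^p$-weak to strong, and from $L^\infty$-weak to $L^p$-weak. The first one matters because, without a Tikhonov term, perturbed solutions are in general known to converge only weakly. Stability results are therefore stated for strong local solutions; see [6] and, for sufficient conditions, [5, 7].

For a bang-bang control the first implication is easy, because weak convergence to an extreme point is strong [17]. The difficulty is the *singular set* $\{|\bar\varphi|=\kappa\}$, where the adjoint state $\bar\varphi$ does not determine the control. Competitors may oscillate there at a very small cost. Moreover, this set may have positive measure and empty interior, so the oscillations cannot be removed by a cut-off.

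Our main result, Theorem 4.1, shows that needle, $L^p$-weak ($p<\infty$) and strong local optimality are nevertheless equivalent, provided that $\bar\varphi\,a_{yy}(x,\bar y)<1$ a.e. on the singular set. **This condition always holds for $\kappa=0$**, and more generally if $\kappa|a_{yy}|<1$. It is the analogue of the strict Kelley condition for singular arcs [18]. Example 4.5 shows that the non-strict inequality is not enough, and Example 4.4 disproves the second implication. We do not know whether (1.3) can be removed.

The proof follows the plan of Brezis and Nirenberg [4], in which arbitrary competitors are replaced by stationary points of auxiliary problems. Their argument then uses elliptic regularity, which is not available for our controls. We prove instead that weakly convergent stationary controls are *equal* to their limit outside sets whose measure tends to zero (Theorem 3.3). The mechanism is related to the finite arrival time in Fuller's problem [18] and to energy proofs of compact support [1, 3]. The new tool is Lemma 3.2, which needs coercivity only on a measurable set and works at its points of density.

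Section 2 contains local estimates. The optimality system and the compactness theorem are established in §3, and local solutions are compared in §4. In §5 we prove strong stability of the controls when $\gamma=\infty$ and either $\kappa=0$ or $a$ is affine. This should be contrasted with [12], where stability under a larger class of perturbations is tied to the bang-bang property. We also show, for $\kappa=0$ and regular nondegenerate data, that all switching takes place in a closed null set.

## 2. Preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and recall the following facts from [9, Theorems 2.1 and 2.3]. The mapping $u\mapsto y_u$ is of class $C^2$ from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\bar\Omega)$, and it maps weakly convergent sequences to strongly convergent ones. Its derivative in the direction $v$ is the solution $z_v\in H^1_0(\Omega)$ of $Az+a_y(x,y_u)z=v$. In particular, $\mathcal U_{ad}$ is weakly\* compact and the feasible states are uniformly bounded.

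For a ball $B_r=B_r(x_0)$ we set $[w]_{p,r}=r^{-n/p}\|w\|_{L^p(B_r)}$. In this section $\mathcal A$ stands for $A$ or its adjoint $A^*$, and $b$ is measurable with $0\le b\le M$. The constants in the next lemma depend only on $n$, $M$, and the ellipticity and bounds of the coefficients.

**Lemma 2.1.** *Let $r\le1$, $w\in H^1(B_{2r})$, $g\in L^2(B_{2r})$, and $W=[w]_{1,2r}+r^2[g]_{2,2r}$.*

1. *If $\mathcal Aw+bw=g$, then $w$ is continuous and $[w]_{\infty,r}+r[\nabla w]_{2,r}\le CW$.*
2. *If $\mathcal Aw+bw\ge g$, then $[w]_{2,r}+r[\nabla w]_{10/9,r}\le CW$.*

*Proof.* By scaling we may take $r=W=1$. The first statement consists of the De Giorgi–Moser and Caccioppoli estimates; see [13, Chapter 8] and [14, Theorem 4.1].

For the second, the local maximum principle gives $w\ge-C_0$ in $B_{7/4}$. There $\tilde w=w+C_0+1\ge1$ satisfies $\mathcal A\tilde w+b\tilde w\ge g$. Since $n\le3$, the weak Harnack inequality [13, Theorem 8.18] yields $\|\tilde w\|_{L^{5/2}(B_1)}\le C$. Testing with $\zeta^2/\tilde w$, where $\zeta$ is a cut-off function, gives $\|\nabla\log\tilde w\|_{L^2(B_1)}\le C$. Hölder's inequality, applied to $\nabla w=\tilde w\,\nabla\log\tilde w$, completes the proof. □

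The following lemma replaces the fact that the second derivatives of an $H^2$ function vanish a.e. on its level sets.

**Lemma 2.2.** *Let $U\subset\Omega$ be open, and let $w\in H^1_{loc}(U)$ and $g\in L^2_{loc}(U)$ satisfy $\mathcal Aw+bw\ge g$. Put $Z=\{w=0\}$.*

1. *If $x_0\in U$ is a point of density of $Z$ and $[g]_{2,r}=O(r^\ell)$ with $\ell\ge0$, then $[w]_{1,r}=o(r^{\ell+2})$. With $\ell=0$ this applies to a.a. $x_0\in Z$.*
2. *We have $g\le0$ a.e. in $Z$.*
3. *If $\mathcal Aw+bw=g$, then $g=0$ a.e. in $Z$, and $[w]_{\infty,r}=o(r^2)$ for a.a. $x_0\in Z$.*

*Proof.* Set $d(r)=r^{-n}|B_r\setminus Z|$ and $m(r)=r^{-\ell-2}[w]_{1,r}$. Since $[w]_{1,r}\le d(r)^{1/2}[w]_{2,r}$, Lemma 2.1(2) gives

$$m(r)\le C\,d(r)^{1/2}\big(m(2r)+1\big).$$

As $d(r)\to0$, iteration shows that $m$ is bounded near zero, and then that $m(r)\to0$. This proves (1).

Let $x_0$ also be an $L^2$ Lebesgue point of $g$. Since $\nabla w=0$ a.e. in $Z$, we have $[\nabla w]_{1,r}\le d(r)^{1/10}[\nabla w]_{10/9,r}=o(r)$. Testing with $\zeta_r=\zeta((\cdot-x_0)/r)$, where $0\le\zeta\in C_c^\infty(B_1(0))$, we obtain

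$$r^{-n}\int g\zeta_r\,dx\le C\big(r^{-1}[\nabla w]_{1,r}+[w]_{1,r}\big)\to0 .$$

Hence $g(x_0)\le0$, which is (2).

In the case of equality, (2) applies to $\pm w$. Moreover, Lemma 2.1(1) on the balls of radius $\tau r$ with center in $B_r$, where $0<\tau<1/2$, yields

$$[w]_{\infty,r}\le C\big(\tau^{-n}[w]_{1,2r}+\tau^{2-n/2}r^2[g]_{2,2r}\big).$$

We divide by $r^2$, let $r\to0$, and then let $\tau\to0$. □

By the mean value theorem, $y_u-y_{\tilde u}$ and $\gamma-y_u$ solve equations of this type, with right hand sides $u-\tilde u$ and $a(x,\gamma)-u$. Therefore

$$u=\tilde u\quad\text{a.e. in }\{y_u=y_{\tilde u}\},\tag{2.1}$$

$$u(x_0)=a(x_0,\gamma)\ \text{ and }\ [\gamma-y_u]_{\infty,r}=o(r^2)\quad\text{for a.a. }x_0\in\{y_u=\gamma\}.\tag{2.2}$$

## 3. Optimality conditions and compactness of stationary controls

Let $I(p)$ be the set of minimizers of $t\mapsto pt+\kappa|t|$ on $[\alpha,\beta]$. For $|p|\ne\kappa$ it consists of one of the points $\alpha,0,\beta$ and is locally constant in $p$. For $|p|=\kappa$ it is one of the intervals $[\alpha,0]$, $[0,\beta]$, $[\alpha,\beta]$, and it contains $I(p')$ for all $p'$ near $p$. In this second case, if $\bar t\in I(p)$ has distance at least $d$ from both end points, the monotonicity of $I$ gives

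$$-(t-\bar t)(p'-p)\ge d\,|p'-p|\qquad\forall p'\in\mathbb R,\ \forall t\in I(p').\tag{3.1}$$

Let $u\in\mathcal U_{ad}$, $y=y_u$ and $g\in L^2(\Omega)$. We call $(\varphi,\mu)\in L^2(\Omega)\times M(\Omega)$ a *pair of multipliers for $(u,g)$* if

$$\int_\Omega\varphi\,(Az+a_y(x,y)z)\,dx=\int_\Omega gz\,dx+\int_\Omega z\,d\mu\quad\forall z\in H_0^1(\Omega)\text{ with }Az\in L^2(\Omega),\tag{3.2}$$

$$\int_\Omega(w-y)\,d\mu\le0\quad\forall w\in C_0(\Omega)\text{ with }|w|\le\gamma,\tag{3.3}$$

$$u(x)\in I(\varphi(x))\quad\text{a.e. in }\Omega.\tag{3.4}$$

Thus $\varphi$ is the solution by transposition of $A^*\varphi+a_y(x,y)\varphi=g+\mu$, and it is also a distributional solution [16]. Condition (3.3) means that $\operatorname{supp}\mu^\pm\subset\{y=\pm\gamma\}$. If such a pair exists for $g=y-y_d$, we call $u$ *stationary* and $\varphi$ an *adjoint state* of $u$.

**Theorem 3.1.** *Let $\Phi\in C^1(L^2(\Omega))$, and let $u$ be a needle local minimizer of $\Phi(y_u)+\kappa\|u\|_1$ on $\mathcal U_{ad}$. Then there is a pair of multipliers for $(u,\Phi'(y_u))$. Moreover, for any $u\in\mathcal U_{ad}$ and $g\in L^2(\Omega)$, every pair of multipliers satisfies $\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and*

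$$\|\varphi\|_{H_0^1(\Omega)}+\|\mu\|_{M(\Omega)}\le C(\|g\|_2+\kappa),\tag{3.5}$$

*with $C$ independent of $u$ and $g$.*

*Proof.* We use diffuse perturbations [15] and adapt the boundedness argument of [8, Theorem 2.6] and [9, Theorem 3.8].

*Step 1. Unqualified conditions.* Let $y=y_u$ and $g=\Phi'(y)$. Suppose that some $u_0$ with $\alpha\le u_0\le\beta$ satisfies

$$\|y+z_{u_0-u}\|_\infty<\gamma,\qquad\int_\Omega g\,z_{u_0-u}\,dx+\kappa\|u_0\|_1-\kappa\|u\|_1<0 .$$

For small $t>0$, the state $y^t$ of $u+t(u_0-u)$ then satisfies $\|y^t\|_\infty<\gamma$ and

$$\Phi(y^t)+\kappa(1-t)\|u\|_1+\kappa t\|u_0\|_1<\Phi(y)+\kappa\|u\|_1 .$$

Choose sets $E_m$ with $\chi_{E_m}\overset*\rightharpoonup t$. For large $m$, the control $u+\chi_{E_m}(u_0-u)$ is feasible and has a smaller cost than $u$. Since $|E_m|\to t|\Omega|$, this contradicts needle minimality when $t$ is small.

So no such $u_0$ exists. If $\gamma=\infty$, this gives (3.2)–(3.4) with $\mu=0$, and the other claims are standard. Let $\gamma<\infty$. Separating convex sets as in [9, proof of Theorem 3.2], we obtain $\mu_0\in\{0,1\}$ and $(\varphi,\mu)$, with $(\mu_0,\mu)\ne0$, such that (3.2)–(3.4) hold with $(g,\kappa)$ replaced by $(\mu_0g,\mu_0\kappa)$. The next two steps apply to every such triple.

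*Step 2. Boundedness.* For $x_0\in\operatorname{supp}\mu^+$ and small $r$ we have

$$m(r):=\operatorname*{ess\,inf}_{B_r}\varphi\le\mu_0\kappa .\tag{3.6}$$

Otherwise $u=\alpha$ in $B_r$, and $w=\gamma-y\ge0$ solves $Aw+bw=a(x,\gamma)-\alpha>0$ there, with a bounded $b\ge0$. Since $w(x_0)=0$, this contradicts the strong maximum principle.

Write $\varphi=\varphi_0+\varphi_+-\varphi_-$, where the three terms are the Green potentials of $\mu_0g$, $\mu^+$ and $\mu^-$ for the operator $A^*+a_y(x,y)$. The functions $\varphi_0$ and $\varphi_-$ are bounded near the compact set $\operatorname{supp}\mu^+$, and $\varphi_+$ is lower semicontinuous. By (3.6), $\varphi_+$ is bounded on $\operatorname{supp}\mu^+$.

The Green potential of a positive measure with compact support belongs to $L^\infty(\Omega)$ if it is bounded on that support [9, Lemma 3.9]. Hence $\varphi_+$, and likewise $\varphi_-$, is bounded. The truncations of a solution with measure data belong to $H_0^1(\Omega)$ [9, Lemma 3.6], so $\varphi\in H_0^1(\Omega)$.

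*Step 3. The estimate.* Near $x_0\in\operatorname{supp}\mu^+$, the function $\varphi$ is a supersolution with right hand side in $L^2$. The weak Harnack inequality gives

$$[\varphi-m(4r)]_{1,r}\le C(m(r)-m(4r))+o(1)\to0 .$$

Thus the mollifications of $\varphi$ converge at $x_0$ to $m(0+)\le\mu_0\kappa$. In the same way, their limit is at least $-\mu_0\kappa$ on $\operatorname{supp}\mu^-$. We test the adjoint equation with $\varphi$, mollified near $\operatorname{supp}\mu$, and pass to the limit by dominated convergence. We also take $z=y$ in (3.2). This gives

$$\|\nabla\varphi\|_2^2\le C\mu_0\big(\|g\|_2\|\varphi\|_2+\kappa\|\mu\|_{M(\Omega)}\big),\qquad\gamma\|\mu\|_{M(\Omega)}\le C\big(\|\varphi\|_2+\mu_0\|g\|_2\big).$$

If $\mu_0=0$, then $\varphi=0$ and $\mu=0$, which is excluded. So $\mu_0=1$, and (3.5) follows. □

Let $\bar u$ be stationary with multipliers $(\bar\varphi,\bar\mu)$. For $u\in\mathcal U_{ad}$, put $z=y_u-\bar y$ and $\mathcal R=a(x,y_u)-a(x,\bar y)-a_y(x,\bar y)z$. Inserting $z$ in (3.2) yields

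$$J(u)-J(\bar u)=\int_\Omega\big[\bar\varphi(u-\bar u)+\kappa|u|-\kappa|\bar u|\big]dx-\int_\Omega z\,d\bar\mu+\int_\Omega\Big[\frac{z^2}2-\bar\varphi\,\mathcal R\Big]dx.\tag{3.7}$$

The first integral is nonnegative and the second is nonpositive. Hence

$$J(u)\ge J(\bar u)-C\|y_u-\bar y\|_2^2\qquad\forall u\in\mathcal U_{ad}.\tag{3.8}$$

We now prove the key lemma.

**Lemma 3.2.** *Let $q\in\{1,2\}$ and $0<\delta\le1\le M$. There exist $\varepsilon,\eta>0$, depending only on $n$, $\delta$, $M$, and the ellipticity and bounds of the coefficients, with the following property. Let $B_R=B_R(x_0)\subset\Omega$ with $R\le1$, let $S$ be measurable, and let $z,\psi\in H^1(B_R)$ solve*

$$Az+bz=v,\qquad A^*\psi+b\psi=h+\mu\quad\text{in }B_R,\tag{3.9}$$

*where $0\le b\le M$, $|v|\le M$, and $\mu\ge0$ is a measure supported in $\{z=0\}$. Assume that*

$$hz-v\psi\ge\delta\,(|\psi|+|z|^q)\quad\text{a.e. in }S\cap B_R,\tag{3.10}$$

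$$|B_r\setminus S|\le\eta r^n\ \text{ and }\ |h|\le M(|z|+\eta r^2)^{q-1}\text{ a.e. in }B_r\qquad\forall r\le R,\tag{3.11}$$

$$\int_{B_R}(|\psi|+|z|^q)\,dx\le\varepsilon R^{n+2q}.\tag{3.12}$$

*Then $z(x_0)=0$.*

*Proof.* Put $e=|\psi|+|z|^q$ and $N=n+2q$. For $r\le R$, the functions $r^{-2}z(x_0+r\,\cdot)$ and $r^{-2q}\psi(x_0+r\,\cdot)$ satisfy (3.9)–(3.11) in the unit ball, with rescaled data and the same constants. It is therefore enough to prove, for $R=1$, that

$$\int_{B_{1/8}}e\,dx\le8^{-N}\varepsilon.\tag{3.13}$$

Indeed, by induction (3.12) then holds for all radii $8^{-j}R$, and $z$ is continuous.

We require $\rho_0:=(2\varepsilon)^{1/N}\le1/40$ and $|B_1|\eta^q\le\varepsilon$. Then $\tilde e=e+\eta^q$ satisfies $\int_{B_1}\tilde e\,dx\le2\varepsilon$.

*Step 1. A local estimate.* Suppose that $B_{4\rho}(x)\subset B_1$ and $\int_{B_{4\rho}(x)}\tilde e\le(4\rho)^N$. With all balls centered at $x$, this gives

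$$[z]_{1,4\rho}\le C\rho^2,\qquad[\psi]_{1,4\rho}\le C\rho^{2q},\qquad\eta\le C\rho^2 .$$

Lemma 2.1(1) yields $[z]_{\infty,2\rho}+\rho[\nabla z]_{2,2\rho}\le C\rho^2$. By (3.11) with $r=1$, we get $|h|\le C\rho^{2q-2}$ in $B_{2\rho}(x)$. Since $\mu\ge0$, Lemma 2.1(2) then yields $[\psi]_{2,\rho}+\rho[\nabla\psi]_{1,\rho}\le C\rho^{2q}$. Consequently $Q=|\psi||\nabla z|+|z||\nabla\psi|$ satisfies

$$\int_{B_\rho(x)}Q\le C\rho^{N+1}.\tag{3.14}$$

The choice $x=x_0$, $\rho=1/4$ is allowed, so $|z|+|h|\le C$ in $B_{1/4}$ and $\|\psi\|_{L^2(B_{1/4})}\le C$.

*Step 2. A covering argument.* For $x\in B_{1/4}$, let $\rho(x)$ be the largest $\rho\in(0,1/2]$ with $\int_{B_\rho(x)}\tilde e\ge\rho^N$. It exists because $\tilde e\ge\eta^q$, and $\rho(x)\le\rho_0$. By Vitali's lemma there are disjoint balls $B_{\rho_i}(x_i)$, with $\rho_i=\rho(x_i)$, such that the balls $B_{5\rho_i}(x_i)$ cover $B_{1/4}$. Since $\rho_i<20\rho_i\le1/2$, the maximality of $\rho_i$ allows us to use (3.14) with $\rho=5\rho_i$. Thus

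$$\int_{B_{1/4}}Q\le C\sum_i\rho_i^{N+1}\le C\rho_0\sum_i\int_{B_{\rho_i}(x_i)}\tilde e\le C\varepsilon^{1+1/N}.$$

*Step 3. The energy inequality.* Take $\zeta\in C_c^\infty(B_{1/4})$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_{1/8}$. We test the second equation of (3.9) with $\zeta z$, test the first with $\zeta\psi$, and subtract. The measure does not contribute, and the terms without derivatives of $\zeta$ cancel on the operator side. We obtain

$$\int\zeta\,(hz-v\psi)\,dx=\sum_{i,j}\int a_{ij}\big(z\,\partial_j\psi\,\partial_i\zeta-\psi\,\partial_iz\,\partial_j\zeta\big)dx\le C\int_{B_{1/4}}Q .$$

Using (3.10) in $S$ and the last bounds of Step 1 outside $S$, we infer

$$\delta\int_{B_{1/8}}e\,dx\le C\int_{B_{1/4}}Q+C\int_{B_{1/4}\setminus S}(1+|\psi|)\,dx\le C\big(\varepsilon^{1+1/N}+\eta^{1/2}\big).$$

The constant is independent of $\varepsilon$ and $\eta$. Choosing first $\varepsilon$ and then $\eta$ small, we get (3.13). □

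Given $\sigma\ge0$, we say that $\bar u\in\mathcal U_{ad}$ satisfies $(\mathrm K_\sigma)$ if each of its adjoint states fulfills

$$\bar\varphi(x)\,a_{yy}(x,\bar y(x))<1-\sigma\quad\text{a.e. in }\{|\bar\varphi|=\kappa\}.\tag{$\mathrm K_\sigma$}$$

This holds whenever $\kappa|a_{yy}(x,\bar y(x))|<1-\sigma$ a.e. in $\Omega$.

**Theorem 3.3.** *Let $u_k\in\mathcal U_{ad}$, with states $y_k$, converge weakly\* to a control $\bar u$ satisfying $(\mathrm K_\sigma)$. Assume that there are multipliers $(\varphi_k,\mu_k)$ for $(u_k,g_k)$, where*

$$g_k=y_k-y_d+\theta_k(y_k-\bar y)$$

*and the numbers $\theta_k\ge-\sigma$ are bounded. Then $\bar u$ is stationary and $|\{u_k\ne\bar u\}|\to0$.*

*Proof.* Every subsequence satisfies the same hypotheses, so it is enough to prove the claim along a subsequence. We know that $y_k\to\bar y$ uniformly. By (3.5) we may assume that $\varphi_k\to\bar\varphi$ in $L^2(\Omega)$ and a.e., and that $\mu_k\overset*\rightharpoonup\bar\mu$. Conditions (3.2), (3.3) and the integrated form of (3.4) pass to the limit. Hence $\bar\varphi$ is an adjoint state of $\bar u$, and it is bounded by Theorem 3.1.

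*Step 1. Decomposition.* For a.a. $x$ with $|\bar\varphi(x)|\ne\kappa$, we have $u_k(x)=\bar u(x)$ for large $k$, because $I$ is locally constant near $\bar\varphi(x)$. It remains to treat the set $\{\bar\varphi=p\}$, where $p=\pm\kappa$.

If $\gamma<\infty$, put $f=y_d-\gamma+p\,a_y(\cdot,\gamma)$. In $\{\bar y>0\}$ we have $\bar\mu\ge0$, and therefore

$$A^*(\bar\varphi-p)+a_y(x,\bar y)(\bar\varphi-p)\ge\bar y-y_d-p\,a_y(x,\bar y)=-f+O(\gamma-\bar y).\tag{3.15}$$

By Lemma 2.2(2), $f\ge0$ a.e. in $\{\bar\varphi=p,\ \bar y=\gamma\}$. The set where $\bar y=-\gamma$ is handled by reversing all signs, and we omit it.

Up to a null set, the rest of $\{\bar\varphi=p\}$ is a countable union of measurable sets $S$ of the following kind. For some $\delta\in(0,1]$ we have $1-\sigma-p\,a_{yy}(x,\bar y)\ge2\delta$ in $S$, and one of these conditions holds throughout $S$:

$$\text{(a) }|\bar y|<\gamma-\delta,\qquad\text{(b) }\bar y=\gamma,\ f=0,\qquad\text{(c) }\bar y=\gamma,\ f\ge2\delta .$$

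In addition, throughout $S$, either $\bar u$ has distance at least $2\delta$ from the end points of $I(p)$, or it equals one fixed end point. It suffices to prove that $|S\cap\{u_k\ne\bar u\}|\to0$ for each such $S$.

*Step 2. The systems.* Let $k$ be large and $b=a_y(x,y_k)$. We suppress the index $k$ in $b,z,\psi,v,h$.

In case (a) we work in $U=\{|\bar y|<\gamma-\delta\}$, where $\mu_k=\bar\mu=0$. We take $q=2$, $\mu=0$, and

$$z=y_k-\bar y,\qquad\psi=\varphi_k-\bar\varphi,\qquad h=(1+\theta_k)z-\bar\varphi\,(b-a_y(x,\bar y)).$$

In cases (b) and (c) we work in $U=\{\bar y>0\}$, where $\mu=\mu_k\ge0$ is supported in $\{y_k=\gamma\}$. We take $q=2$ in case (b), $q=1$ in case (c), and

$$z=y_k-\gamma,\qquad\psi=\varphi_k-p,\qquad h=-f+(1+\theta_k)z-p\,(b-a_y(x,\gamma))+\theta_k(\gamma-\bar y).$$

In all cases (3.9) holds in $U$ with $v:=Az+bz$, which is bounded uniformly in $k$. Almost everywhere in $S$, using (2.2) in cases (b) and (c), we have

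$$z=y_k-\bar y,\qquad\psi=\varphi_k-p,\qquad v=u_k-\bar u+o(1),$$

where $o(1)$ is uniform as $k\to\infty$. In cases (a) and (b), $h=(1+\theta_k-p\,a_{yy}(x,\bar y)+o(1))z$ in $S$. In case (c), $h\le-\delta$ and $z\le0$ in $S$. Hence, for large $k$,

$$hz\ge\delta|z|^q\quad\text{a.e. in }S.\tag{3.16}$$

Finally, the following bounds hold in $U$, with $M$ independent of $k$:

$$\text{(a) }|h|\le M|z|,\qquad\text{(b) }|h|\le M(|z|+|f|+\gamma-\bar y),\qquad\text{(c) }|h|\le M.$$

*Step 3. Interior values.* Suppose that $\bar u$ stays $2\delta$ away from the end points of $I(p)$ in $S$. Then (3.1) and (3.16) imply (3.10) for large $k$.

Almost every $x_0\in S$ is a point of density of $S$. In case (b), (1.3) and (2.2) also give $[\,|f|+\gamma-\bar y\,]_{\infty,r}=o(r^2)$ at a.a. $x_0\in S$. So (3.11) holds at a.a. $x_0\in S$ for all small $R$, independently of $k$.

As $k\to\infty$, the integral in (3.12) tends to zero in case (a). In the other cases it tends to

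$$\int_{B_R}\big(|\bar\varphi-p|+|\bar y-\gamma|^q\big)dx .$$

At a.a. $x_0\in S$ this is $o(R^{n+2q})$. Indeed, we use (2.2) for the second term. For the first we apply Lemma 2.2(1) to (3.15), with $\ell=2$ in case (b) and $\ell=0$ in case (c).

For a.a. $x_0\in S$ we can thus fix $R$ such that Lemma 3.2 applies for all large $k$. It gives $y_k(x_0)=\bar y(x_0)$. Hence $|S\cap\{y_k\ne\bar y\}|\to0$, and the claim follows from (2.1).

*Step 4. End point values.* Suppose, for instance, that $\bar u=\min I(p)$ in $S$. For a.a. $x\in S$ we have $u_k(x)\in I(p)$ for large $k$, so $(u_k-\bar u)^-\to0$ in $L^1(S)$. Together with the weak convergence, this gives $u_k\to\bar u$ in $L^1(S)$.

In $S\cap\{\psi\ne0\}$, apart from a set whose measure tends to zero, both $u_k$ and $\bar u$ take values in $\{\alpha,0,\beta\}$. Therefore $|S\cap\{\psi\ne0,\ u_k\ne\bar u\}|\to0$.

In the open set $U\cap\{z\ne0\}$ the measure $\mu$ vanishes, and Lemma 2.2(3) gives $h=0$ a.e. where $\psi=0$. By (3.16), the set $S\cap\{\psi=0,\ z\ne0\}$ is null. So (2.1) shows that $u_k=\bar u$ a.e. in $S\cap\{\psi=0\}$. □

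In particular, if $\kappa|a_{yy}|<1$, the choice $\theta_k=0$ shows that the stationary controls form a compact set for the metric $|\{u\ne\tilde u\}|$.

## 4. Equivalence of the notions of local solution

**Theorem 4.1.** *Assume (1.2) and (1.3) if $\gamma<\infty$. Let $\bar u\in\mathcal U_{ad}$ satisfy $(\mathrm K_0)$, which is automatic if $\kappa=0$. Then, for $1\le p<\infty$, the following statements are equivalent.*

1. *$\bar u$ is a needle local solution of* (P).
2. *$\bar u$ is an $L^p$-weak local solution of* (P).
3. *$\bar u$ is a strong local solution of* (P).

*The same is true for strict local solutions.*

*Proof.* Only the implication from 1 to 3 needs a proof. By Theorem 3.1, $\bar u$ is stationary. By (3.8) there is $\theta>0$ such that

$$J(u)+\frac\theta2\|y_u-\bar y\|_2^2>J(\bar u)\qquad\forall u\in\mathcal U_{ad}\setminus\{\bar u\}.\tag{4.1}$$

Suppose that 3 is false. Then there are $\hat u_k\in\mathcal U_{ad}$ with $J(\hat u_k)<J(\bar u)$ and $\varepsilon_k:=\|y_{\hat u_k}-\bar y\|_2\to0$. Let $u_k$ be a global minimizer on $\mathcal U_{ad}$ of

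$$J_k(u)=J(u)+\frac\theta2\Big[\big(\|y_u-\bar y\|_2-\varepsilon_k\big)^+\Big]^2 .$$

It exists by weak\* compactness and lower semicontinuity, and

$$J(u_k)\le J_k(u_k)\le J_k(\hat u_k)=J(\hat u_k)<J(\bar u).\tag{4.2}$$

Every weak\* accumulation point $u$ of $(u_k)$ thus satisfies $J(u)+\frac\theta2\|y_u-\bar y\|_2^2\le J(\bar u)$. By (4.1), $u_k\overset*\rightharpoonup\bar u$.

The penalty is a $C^1$ function of the state. Its gradient at $y_k=y_{u_k}$ is $\theta_k(y_k-\bar y)$ for some $\theta_k\in[0,\theta]$. Theorems 3.1 and 3.3 now give $|\{u_k\ne\bar u\}|\to0$. In view of (4.2), this contradicts 1.

In the strict case we start from $\hat u_k\ne\bar u$ with $J(\hat u_k)\le J(\bar u)$. If $\bar u$ minimizes $J_k$, then so does $\hat u_k$. Hence we can choose $u_k\ne\bar u$, and the same argument applies. □

The equivalence extends to quadratic growth in the state, with no loss in the constant.

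**Corollary 4.2.** *Assume (1.2) and (1.3) if $\gamma<\infty$, and let $\bar u$ satisfy $(\mathrm K_\sigma)$, which is automatic if $\kappa=0$ and $\sigma<1$. Suppose that*

$$J(\bar u)+\frac\sigma2\|y_u-\bar y\|_2^2\le J(u)$$

*for all $u\in\mathcal U_{ad}$ with $|\{u\ne\bar u\}|$ small enough. Then the same inequality holds for all $u\in\mathcal U_{ad}$ with $\|y_u-\bar y\|_\infty$ small enough.*

*Proof.* Repeat the last proof with $J(u)-\frac\sigma2\|y_u-\bar y\|_2^2$ in place of $J$. The only change is that now $\theta_k\ge-\sigma$, which Theorem 3.3 allows. □

**Remark 4.3.** For $\gamma=\infty$, the non-strict form of $(\mathrm K_0)$ is necessary for $L^1$-weak local optimality wherever $\bar u$ lies in the interior of $I(\bar\varphi)$.

To see this, let $S$ be the set where $[\bar u-\delta,\bar u+\delta]\subset I(\bar\varphi)$. If $v$ is bounded and vanishes outside $S$, then (3.7) with $u=\bar u+tv$ and $t\to0$ gives $\int_\Omega(1-\bar\varphi\,a_{yy}(x,\bar y))z_v^2\,dx\ge0$. If $g\in L^2(\Omega)$ is orthogonal to all these $z_v$, the solution of the adjoint equation with right hand side $g$ vanishes a.e. in $S$. By Lemma 2.2(3), so does $g$. Hence the $L^2$ closure of these $z_v$ contains every $L^2$ function that vanishes outside $S$. It follows that $\bar\varphi\,a_{yy}(x,\bar y)\le1$ a.e. in $S$.

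The next two examples mark the limits of Theorem 4.1. In both, $A=-\Delta$, $n=2$, $\gamma=\infty$, and balls are centered at the origin. The first uses the growth inequality of [10] and a shift of the switching curve, as in [11].

**Example 4.4** (The theorem fails for $p=\infty$). Let $\Omega=B_1$, $\kappa=0$ and $\beta=-\alpha=1$. Put

$$\bar\varphi=(1-|x|^2)(1-4|x|^2),\qquad\bar u=-\operatorname{sign}\bar\varphi,$$

and let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y+\bar y=\bar u$. For $m>0$ define

$$a(x,y)=y+\frac{\bar\varphi(x)}m\big(1-\cos(m(y-\bar y(x)))\big),\qquad y_d=\bar y+\Delta\bar\varphi-\bar\varphi .$$

Since $|\bar\varphi|\le1$, we have $a_y\ge0$. The control $\bar u$ is stationary. With $v=u-\bar u$ and $z=y_u-\bar y$, the identity (3.7) reads

$$J(u)-J(\bar u)=\int_\Omega|\bar\varphi||v|\,dx+\frac12\|z\|_2^2-\frac1m\int_\Omega\bar\varphi^2(1-\cos mz)\,dx .$$

We have $\|z\|_2\le C\|v\|_1$ and $|\{|\bar\varphi|<s\}|\le Cs$. The first integral is therefore at least $s(\|v\|_1-Cs\|v\|_\infty)$ for every $s>0$. Maximizing over $s$ bounds it below by $c\|v\|_1^2/\|v\|_\infty$. Hence $\bar u$ is a strict $L^\infty$-weak local solution for every $m$.

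Now take $v_t=2\chi_{\{1/2-t<|x|<1/2\}}$, with corresponding $z_t$. Then $\int_\Omega|\bar\varphi|v_t\,dx\le C_1t^2$. As $t\to0$, we have $z_t\to0$ uniformly and $z_t/t\to\xi$ in $L^2(\Omega)$. Here $\xi>0$ solves the Dirichlet problem for $-\Delta+1$ whose right hand side is twice the arc length measure on $\{|x|=1/2\}$. Thus

$$\limsup_{t\to0}\frac{J(\bar u+v_t)-J(\bar u)}{t^2}\le C_1+\frac12\|\xi\|_2^2-\frac m2\int_\Omega\bar\varphi^2\xi^2\,dx .$$

Neither $C_1$ nor $\xi$ depends on $m$. So for large $m$, $\bar u$ is not a needle local solution, and hence not an $L^p$-weak one for any $p<\infty$.

**Example 4.5** (The inequality in $(\mathrm K_0)$ must be strict). For every $\epsilon\in(0,1)$ we construct $C^\infty$ data with $\kappa|a_{yy}|\le1+\epsilon$, and an $L^1$-weak local solution that satisfies $\bar\varphi\,a_{yy}(x,\bar y)\le1$ but is not a strong local solution.

Let $\Omega=B_5$, $\kappa=1$ and $\beta=-\alpha=4$. For $0\le j\le4$ take nonzero functions $\chi_j\in C_c^\infty(B_{j+1})$ with $0\le\chi_j\le1$, and with $\chi_j=1$ in $B_j$ if $j\ge1$. Let $G$ be smooth with $G'\ge1$, $|G''|\le1$, and $G(y)=2y-y^2/2$ near zero. Set

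$$\bar u=2\chi_3,\qquad a(x,y)=\bar u(x)+G(y)+F(x,y),\qquad y_d=-\Delta\chi_4+2\chi_4 .$$

The smooth function $F$ is chosen below. It vanishes for $x\notin B_2$, vanishes to infinite order at $y=0$, and satisfies $\|F\|_{C^2}\le\epsilon$. For every such $F$, the control $\bar u$ is stationary with $\bar y=0$ and $\bar\varphi=-\chi_4$, and $\bar\varphi\,a_{yy}(x,0)=\chi_4\le1$. From (3.7) we get

$$J(u)-J(\bar u)\ge\int_\Omega F(x,y_u)\,dx,\tag{4.3}$$

with equality if $u\ge0$ and $y_u$ is small and supported in $B_3$. All feasible states have a common Lipschitz constant $L$ in $B_2$ and satisfy $\|\Delta y_u\|_1\le C\|u-\bar u\|_1$. Both constants are independent of $F$.

With $\rho_k=2^{-k}$, put

$$w_k=\rho_k^2\chi_2\big(4+\sin(x_1/\rho_k)\big),\qquad d_k(x,y)=\rho_k^{-2}(y-w_k(x)).$$

Choose $0\le P\in C_c^\infty(-\frac12,\frac12)$ with $P(0)=0$ and $P(\pm\frac14)>0$. Choose $H\in C_c^\infty(-\frac14,\frac14)$ with $0\le H\le H(0)=1$. There is $\tau_k>0$ such that $\int\chi_1P(d_k(x,y(x)))\,dx\ge\tau_k|B_1|$ whenever $y$ is $L$-Lipschitz in $B_2$ and $|d_k(x,y(x))|=\frac14$ at some point of $B_1$. Define

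$$F=\sum_{k\ge k_0}c_kF_k,\qquad F_k=\chi_1P(d_k)-\tau_k\chi_0H(d_k),$$

where $k_0\ge2$ is large and $c_k>0$ satisfies $c_k\|F_k\|_{C^k}\le2^{-k}\epsilon$. The function $F_k$ vanishes unless $2\rho_k^2<y<6\rho_k^2$, and these intervals are disjoint.

Suppose that $\int F_k(x,y_u)\,dx<0$. Then $|d_k(x,y_u)|<\frac14$ at some point of $B_1$. By continuity and the choice of $\tau_k$, this holds in all of $B_1$. Integrating by parts twice, we find

$$\|\Delta y_u\|_1\ge-\int\Delta y_u\;\chi_0\sin\frac{x_1}{\rho_k}\,dx=\int\chi_0\Big(4+\sin\frac{x_1}{\rho_k}+d_k\Big)\sin\frac{x_1}{\rho_k}\,dx+O(\rho_k)\ge\frac18\int\chi_0\,dx,$$

provided that $k_0$ is large. This is impossible when $\|u-\bar u\|_1$ is small. By (4.3), $\bar u$ is an $L^1$-weak local solution.

On the other hand, $w_k$ is the state of a control $u_k$ that equals $\bar u$ outside $B_3$ and $2+\chi_2\sin(x_1/\rho_k)+O(\rho_k)$ in $B_3$. For large $k$, this control is feasible and equality holds in (4.3). So

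$$J(u_k)-J(\bar u)=-c_k\tau_k\int\chi_0\,dx<0,\qquad\|w_k\|_\infty\to0,$$

and $\bar u$ is not a strong local solution.

## 5. Stability and regularity of the controls

We first perturb the target. No assumption is made on the size or the shape of the singular set.

**Theorem 5.1.** *Let $\gamma=\infty$, and assume that $\kappa=0$ or that $a$ is affine in $y$. Let $e_k\in H^1(\Omega)$ satisfy*

$$\|e_k\|_\infty\to0,\qquad\sup_k\|Ae_k\|_\infty<\infty,\qquad\|Ae_k\|_1\to0 .$$

*If $u_k$ is stationary for the target $y_d+e_k$ and $u_k\overset*\rightharpoonup\bar u$, then $u_k\to\bar u$ in $L^p(\Omega)$ for all $p<\infty$. Moreover, every strict needle local solution of* (P) *is the limit, in these spaces, of strong local solutions of the perturbed problems.*

*Proof.* We follow the proof of Theorem 3.3, and only need convergence in measure. Its Step 1 and the first paragraph of its Step 4 remain valid. So we consider a set $S$ on which $\bar\varphi$ is constant, $|\bar\varphi|=\kappa$, and $\bar u$ stays $2\delta$ away from the end points of $I(\bar\varphi)$.

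The functions $z=y_k-\bar y-e_k$ and $\psi=\varphi_k-\bar\varphi$ solve (3.9) with $b=a_y(x,y_k)$, $\mu=0$, and

$$v=u_k-\bar u-Ae_k+o(1),\qquad h=z-\bar\varphi\,(b-a_y(x,\bar y)).$$

If $a$ is affine, then $h=z$. If $\kappa=0$, then $h=z$ in $S$ and $|h|\le M(|z|+|\bar\varphi|)$ in $\Omega$. In that case Lemma 2.2(3) gives $[\bar\varphi]_{\infty,r}=o(r^2)$ at a.a. points of $S$. In both cases (3.10) holds with $q=2$ in $S\setminus E_k$ for large $k$, where $E_k=\{|Ae_k|>\delta/2\}$.

We pass to a subsequence with $\sum_k|E_k|<\infty$. The Hardy–Littlewood maximal inequality and the Borel–Cantelli lemma show that, for a.a. $x_0$,

$$\sup_{r>0}r^{-n}|B_r(x_0)\cap E_k|\le\eta/2\quad\text{for all large }k .$$

Also $z,\psi\to0$ in $L^2(\Omega)$. Hence Lemma 3.2, applied with the set $S\setminus E_k$, gives $z(x_0)=0$ for a.a. $x_0\in S$ and all large $k$. By Lemma 2.2(3), $v=0$ a.e. in $\{z=0\}$. It follows that $u_k\to\bar u$ in measure in $S$.

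For the last claim, Theorem 4.1 shows that $\bar u$ is the unique minimizer of $J$ on some set $\{u\in\mathcal U_{ad}:\|y_u-\bar y\|_\infty\le\varepsilon\}$. Minimizers of the perturbed functionals on this weakly\* compact set converge weakly\* to $\bar u$. Their states converge uniformly, so they are strong local solutions for large $k$, and the first claim applies. □

The hypothesis $\|Ae_k\|_1\to0$ cannot be omitted. Indeed, take $\kappa=0$, $y_d=y_{\bar u}$ and $e_k=y_{u_k}-y_{\bar u}$, where $u_k\in\mathcal U_{ad}$ converges to $\bar u$ weakly\* but not strongly.

Our last result concerns the structure of a single control. It does not exclude chattering, but confines it to a closed null set.

**Theorem 5.2.** *Let $\kappa=0$ and $y_d\in H^1(\Omega)\cap C(\bar\Omega)$. Assume that $u_d=Ay_d+a(\cdot,y_d)$ is continuous in $\Omega$ and that $u_d\notin\{\alpha,\beta\}$ a.e. If $\gamma<\infty$, assume also (1.2), that $|y_d|\ne\gamma$ a.e., and that the functions $a(\cdot,\pm\gamma)$ are continuous and a.e. different from $\alpha$ and $\beta$.*

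*Then for every stationary control $\bar u$ there is an open set $\Omega_0\subset\Omega$ of full measure such that, near each point of $\Omega_0$, $\bar u$ coincides a.e. with one of the functions $\alpha$, $\beta$, $u_d$ or, if $\gamma<\infty$, $a(\cdot,\pm\gamma)$. In particular, $\bar u$ has a representative that is continuous in $\Omega_0$. Moreover, the boundary of the active set $\{|\bar y|=\gamma\}$ has measure zero.*

*Proof.* We show that a.a. points $x_0$ have a neighborhood of the required kind. In $\{|\bar y|<\gamma\}$ the adjoint state is continuous, so $\bar u$ is locally equal to $\alpha$ or $\beta$ where $\bar\varphi\ne0$. In the two remaining cases we use Lemma 3.2 with $\psi=\bar\varphi$, $b=a_y(x,\bar y)$ and $h=\bar y-y_d$.

Consider first the set $\{\bar\varphi=0,\ |\bar y|<\gamma\}$, and take $q=2$ and $z=\bar y-y_d$. Lemma 2.2(3), applied to $\bar\varphi$ and then to $z$, shows that at a.a. points $x_0$ of this set

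$$z(x_0)=0,\qquad\bar u(x_0)=u_d(x_0)\in(\alpha,\beta),\qquad[z]_{\infty,r}=o(r^2).$$

Lemma 2.2(1) then gives $[\bar\varphi]_{1,r}=o(r^4)$. Here $h=z$ and $v=\bar u-u_d+O(|z|)$.

Consider next the set $\{\bar y=\gamma\}$, the lower bound being symmetric, and take $q=1$ and $z=\bar y-\gamma$. By (2.2), $\bar u=a(\cdot,\gamma)\in(\alpha,\beta)$ a.e. in this set, so $\bar\varphi=0$ a.e. there. By Lemma 2.2 and (2.2), a.a. of its points $x_0$ satisfy

$$y_d(x_0)>\gamma,\qquad[\bar\varphi]_{1,r}+[z]_{\infty,r}=o(r^2).$$

Here $h$ is bounded above by a negative constant near $x_0$, and $v=\bar u-a(x,\gamma)+O(|z|)$.

In both cases, the continuity of the data and (3.1) imply that (3.10) holds a.e. in a whole neighborhood of $x_0$, for some $\delta>0$. We also have $\int_{B_{2r}(x_0)}(|\psi|+|z|^q)\,dx=o(r^{n+2q})$. For small $r$, Lemma 3.2 with $S=\Omega$ therefore applies to every ball $B_r(x)$ with $x\in B_r(x_0)$. Hence $z=0$ in $B_r(x_0)$. In this ball, $\bar y=y_d$ and $\bar u=u_d$ in the first case, while $\bar y=\gamma$ and $\bar u=a(\cdot,\gamma)$ in the second. □
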